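# Exact and linear-time splits for decision trees in sparse data streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision tree that grows from a stream must repeatedly find the best feature on which to split a leaf. Suppose that there are $d$ binary features and that the $n$ points seen so far contain $m$ ones on average. For two labels, Tatti maintains a $(1+\alpha)$-approximate split in amortized time $O(\alpha^{-1}(1+m\log d)\log\log n)$ for conditional entropy and $O(\alpha^{-1}+m\log d)$ for Gini index. We improve this result in three ways. First, we maintain an *exactly* optimal split, in time $O((1+m)\log^2 d)$ for Gini index and $O((1+m)\log^3 d\log^2(n+d))$ for entropy. Second, we maintain a $(1+\alpha)$-approximate split in time $O(1+m)$ for both criteria, with $\alpha$ entering only through a one-off additive cost. Third, we extend the approximation to any number of labels. All algorithms are deterministic.

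## 1 Introduction

A streaming decision tree learner keeps label counts in each leaf and uses them to decide how the leaf should be split. Scoring all $d$ features after every data point is wasteful when a point contains only $m\ll d$ ones. It is not obvious how to avoid this, because a new point changes the score of every feature, including those absent from it.

Tatti [1] avoided the full scan for binary labels by accepting a factor of $1+\alpha$ in the conditional entropy or Gini index. To our knowledge his bounds are the best known. They leave three questions. Is the approximation necessary? If we accept it, can we process the stream as fast as we can read it? And, as raised in [1], can we handle more than two labels? The table summarizes our answers, as amortized time per point up to constant factors.

| | labels | guarantee | Gini index | entropy |
|---|---|---|---|---|
| Tatti [1] | 2 | $1+\alpha$ | $\alpha^{-1}+m\log d$ | $\alpha^{-1}(1+m\log d)\log\log n$ |
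| Prop. 4.5 | 2 | exact | $(1+m)\log^2 d$ | $(1+m)\log^3 d\log^2(n+d)$ |
| Prop. 5.2 | fixed $k$ | $1+\alpha$ | $1+m$ (†) | $1+m$ (†) |
| Prop. 6.2 | any number | $1+\alpha$ | $1+m\alpha^{-1}\log\alpha^{-1}$ | $1+m\alpha^{-1}\log(\alpha^{-1}\log n)$ |

(†) Plus $O((\alpha^{-1}\log\alpha^{-1})^{k+1})$, paid once for the whole stream.

First, we consider exact splits. Exactness matters in sparse data, where gains tend to be small: if the best gain is below $\alpha$ times the optimal score, then every feature is a $(1+\alpha)$-approximation. We view the score of a feature as a function of the number of positive labels. After a truncation, any two of these functions cross at most once. Moreover, a function on their lower envelope stays there as time passes and as other functions are deleted. This makes the envelope cheap to maintain. A variant for Gini index takes $O(m\log d)$ time whenever $m\ge d^{\varepsilon}$ for a fixed $\varepsilon>0$, which is no more than the approximation in [1] costs.

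Second, we consider approximate splits. The unnormalized score of a feature never decreases, so a feature that exceeds a threshold can be ignored until the threshold is raised. To make each pass over the features short, we either merge features with equal counts or skip rare features. For two labels, combining the exact and approximate algorithms gives a method that stays within the bounds of [1] on short streams as well (Proposition 5.3).

## 2 Related work

The closest work is that of Tatti [1], whose problem and cost model we adopt. The setting comes from the incremental trees of Domingos and Hulten [2]. Bressan, Damay and Sozio [3] and Bressan and Sozio [4] maintain whole trees with additive error, in time at least linear in $d$ per update. Ta and Vu [5] study the space needed to approximate the best threshold of a numerical feature.

It is well known that a concave impurity is minimized at a vertex of the convex hull of the count vectors; see Mampaey et al. [6]. This does not suffice here, since the hull may have many vertices. A property similar to our single crossing property underlies the matrix searching used for channel quantization by Iwata and Ozawa [7].

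Our exact algorithm adapts several geometric tools. The tree of envelopes is due to Overmars and van Leeuwen [8], and was extended to pseudo-lines by Agarwal et al. [9]. Charging work to newly exposed elements comes from the deletion-only hulls of Chazelle [10] and Hershberger and Suri [11]. Scheduled certificates come from kinetic data structures [12]. Insertions use the logarithmic method of Bentley and Saxe [13], with a large base as in Chan [14] and in the kinetic heaps of Kaplan, Tarjan and Tsioutsiouliklis [15]. Our contribution is to show that split scores have the structure these tools need.

General structures for envelopes of bivariate functions [16, 17] take $O(\log^4 d)$ expected amortized time per deletion. They assume functions of constant algebraic description, which excludes entropy.

Appel et al. [18] used the monotonicity of unnormalized impurity to prune features in batch training. Our approximation algorithms combine it with geometric thresholds, in the spirit of Badanidiyuru and Vondrák [19].

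## 3 Preliminary notation

The stream consists of points $(x,y)$ with $x\in\{0,1\}^d$ and $y\in\{0,\dots,k-1\}$, where $x$ is given as the list of its ones. At *time* $n$ we have received $n$ points, containing $M$ ones in total. We write $m=M/n$ and $N=n+M$.

Let $c$ be the vector of label counts, and let $p_j$ be the vector of label counts among the points with $x_j=1$. Write $|v|=\sum_y v_y$ and $s_j=|p_j|$. For entropy and Gini index, respectively, define
$$\phi(v)=\sum_y v_y\log\frac{|v|}{v_y}\qquad\text{and}\qquad \phi(v)=|v|-\frac1{|v|}\sum_y v_y^2 .$$
Here logarithms are to base 2, terms with $v_y=0$ vanish, and $\phi(0)=0$. The *score* of feature $j$ is
$$F_j=\phi(p_j)+\phi(c-p_j),$$
which is $n$ times its conditional entropy or Gini index. After every point we must report a feature whose score is the smallest, or within a factor $1+\alpha$ of the smallest.

Since $\phi$ is concave and positively homogeneous,
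$$\phi(u+v)\ge\phi(u)+\phi(v).\tag{1}$$
Hence $F_j\le\phi(c)$, with equality if $s_j=0$. It is therefore enough to consider the *seen* features, those with $s_j>0$. While there are none, any answer is optimal.

As in [1], arithmetic, comparisons, floors and logarithms take unit time. Memory is initially zero. Amortized time $t$ means that, for every $n$, the first $n$ points take total time $O(nt)$. In the bounds we assume $n,d\ge2$, $M\ge1$ and $0<\alpha\le1/2$.

## 4 Exact splits when using two labels

Throughout this section $k=2$. Put $f(\theta)=\phi(1-\theta,\theta)$, and let $b_j$ be the number of points with $x_j=1$ and $y=1$.

We cut time into *epochs* of $d$ steps, and let $\nu$ be the last time of the current epoch. For each epoch we fix a concave function $g:\mathbb R\to\mathbb R$ that agrees with $f$ at all fractions in $[0,1]$ with denominator at most $\nu$. For Gini index, $g(\theta)=2\theta(1-\theta)$. For entropy, $g$ interpolates $f$ linearly between these fractions, and its first and last pieces are extended to infinity. We never store $g$ explicitly.

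Let $\psi(t,u)=t\,g(u/t)$ for $t>0$. By concavity,
$$\psi(t+t',u+u')\ge\psi(t,u)+\psi(t',u'),\quad\text{with equality if } u/t=u'/t'.\tag{2}$$

A *site* is a seen feature $j$ whose counts $(s_j,b_j)$ are held fixed. For $n>s_j$ and any real $z$, define
$$S_j(n,z)=\max_{b\le b_j}\big[\psi(s_j,b)+\psi(n-s_j,z-b)\big].\tag{3}$$
The bracket is concave in the real variable $b$. By (2), it attains its largest value, $\psi(n,z)$, at $b=s_jz/n$. Call $j$ *active* if $b_j/s_j<z/n$. If $j$ is active, the maximum in (3) is attained at $b=b_j$. Otherwise $S_j=\psi(n,z)$.

At the true value $z=c_1$ we thus have
$$S_j(n,c_1)\ge F_j,\quad\text{with equality if } b_j/s_j\le c_1/n .\tag{4}$$
This value is either $F_j$ or $\phi(c)$, so it takes constant time to compute. Features with $b_j/s_j>c_1/n$ will be handled by a second copy of our structure, in which the two labels are exchanged.

Define
$$\theta_j(z)=\max\Big\{\frac zn,\ \frac{z-b_j}{n-s_j}\Big\}.$$
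The second term is strictly larger exactly when $j$ is active. Hence $S_j(n,\cdot)$ is continuous and has right derivative $g'(\theta_j(z))$, where $g'$ is the right derivative of $g$.

**Proposition 4.1.** *Let $s_i\le s_j<n$. If $S_j(n,z)<S_i(n,z)$, then $S_j(n,z')<S_i(n,z')$ for all $z'\ge z$.*

*Proof.* We first show that $\theta_j(z)\ge\theta_i(z)$. Suppose instead that $\theta=\theta_i(z)>\theta_j(z)$. Then $i$ is active. Put $b=b_i+(s_j-s_i)\theta$. We have
$$z-b=(n-s_j)\theta>(n-s_j)\theta_j(z)\ge z-b_j,$$
so $b<b_j$. By (3) and (2),
$$S_j\ge\psi(s_j,b)+(n-s_j)g(\theta)\ge\psi(s_i,b_i)+(n-s_i)g(\theta)=S_i,$$
a contradiction.

Since $S_j<S_i\le\psi(n,z)$, site $j$ is active at $z$. So on $[z,\infty)$ the function $\theta_j$ has slope $1/(n-s_j)$, while $\theta_i$ has slope at most $1/(n-s_i)\le1/(n-s_j)$. Thus $\theta_j\ge\theta_i$ on $[z,\infty)$. As $g'$ is nonincreasing, $S_j-S_i$ is nonincreasing there. ∎

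Number the sites of a set $P$ by nondecreasing $s_j$, breaking ties in a fixed way. For $i<j$, we say that $j$ *beats* $i$ at $(n,z)$ if $S_j<S_i$, and that $i$ beats $j$ otherwise. The *winner* of $P$ is the site that beats all others. By Proposition 4.1, the index of the winner is nondecreasing in $z$.

A site is *visible* in $P$ at time $n$ if it wins for some real $z$, and *hidden* otherwise. Let $V(P)$ be the sorted list of visible sites. The first site of $P$ is always visible, because all sites tie when $z\le0$.

The next property is the key to our running time. Its proof parallels the usual argument that cells of a farthest-point Voronoi diagram are unbounded.

**Proposition 4.2.** *If $j$ is visible in $P$ at time $n$, then it is visible in every subset of $P$ containing it, at every time $n'\ge n$ of the epoch.*

*Proof.* Removing other sites cannot hide $j$, so it is enough to consider $P$ itself and $\delta=n'-n>0$. Let $j$ win at $(n,z)$, and put $\theta=\theta_j(z)$. Applying (2) to the second term in (3) gives, for every site $i$,
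$$S_i(n+\delta,z+\delta\theta)\ge S_i(n,z)+\delta g(\theta).$$
For $i=j$ this is an equality. Indeed, if $j$ is active, then it stays active since $\theta\ge z/n$, and the ratio $(z-b_j)/(n-s_j)=\theta$ is preserved. If $j$ is inactive, the ratio $z/n=\theta$ is preserved. So no difference $S_i-S_j$ decreases, and $j$ wins at $(n',z+\delta\theta)$. ∎

Next we describe how two lists combine. Let $P=L\cup R$, where all sites of $L$ precede those of $R$. Let $i^*$ be the last site of $V(P)$ in $L$, and $l^*$ the first site of $V(P)$ in $R$. The *bridge* consists of whichever of these two exist.

**Proposition 4.3.** *The list $V(P)$ is a prefix of $V(L)$ followed by a suffix of $V(R)$. The other sites of $V(L)$ and $V(R)$ are hidden in every set containing the bridge. If both $i^*$ and $l^*$ exist, then the winner of $P$ is in $L$ exactly when $i^*$ beats $l^*$.*

*Proof.* The values of $z$ at which the winner is in $L$ form an initial segment $I$ of $\mathbb R$. The winner of $P$ is the winner of $L$ on $I$, and the winner of $R$ elsewhere. This gives the first claim.

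If $z\in I$, then $i^*$ wins at some $z'\ge z$, so by Proposition 4.1 it beats every later site at $z$. If $z\notin I$, then $l^*$ wins at some $z'\le z$, so it beats every earlier site at $z$. The other two claims follow. ∎

Apart from evaluating scores, we use only one operation. A *probe* takes a set $Q$ of at most three sites and a site $j\in Q$. It returns the first integer time in $[n,\nu]$ at which $j$ is visible in $Q$, if there is one. Let $T\ge1$ bound the cost of a probe.

For any sorted set $Q$, we can compute $V(Q)$ with $O(|Q|)$ probes by the usual stack scan. Push the first site. Skip a subsequent site $l$ if it is hidden in $\{j,l\}$, where $j$ is the top of the stack. Otherwise, pop the top $j$ as long as it has a site $i$ directly below it and is hidden in $\{i,j,l\}$, and then push $l$. This is correct because, among the sites of the stack, the top wins for all large $z$, and by Proposition 4.3 it wins exactly when it beats the site below it.

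A *block* is built on a set of sites and lives at most until the end of the epoch. At each step some of its sites are deleted, and it must report the winner of the remaining sites at $(n,c_1)$.

**Proposition 4.4.** *A block built on $h\le d$ sites can be maintained in total time $O(Th\log d)$, plus $O(\log d)$ per step.*

*Proof.* Place the sorted sites at the leaves of a fixed balanced binary tree. For a node $u$, let $P_u$ be the set of undeleted sites below it, and let $L$ and $R$ be the sets of its children. The node stores $V(P_u)$ as a doubly linked list, together with its bridge. Every site has pointers to its list entries, indexed by depth. By Proposition 4.3, one descent from the root finds the winner in $O(\log d)$ time.

*Alarms.* Let $i^+$ be the first site of $V(L)$ missing from $V(P_u)$, and $l^-$ the last site of $V(R)$ missing from $V(P_u)$. For each that exists, we probe when it becomes visible in the set formed by itself and the bridge. The earlier of these times is the *alarm* of $u$. Alarms are kept in linked lists, in one array that is indexed by the times of the epoch and shared by all blocks.

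Suppose that no site below $u$ is deleted and that the lists of its children do not change. Before the alarm, $V(P_u)$ cannot grow, as $i^+$ and $l^-$ are hidden. It cannot shrink either, by Proposition 4.2. At the alarm it must grow, since otherwise Proposition 4.3 would say that the bridge still hides $i^+$ and $l^-$.

At each step we first remove the deleted sites from all lists. Then, bottom-up, we *repair* every node that lies above a deleted site, has a due alarm, or has a child whose list gained a site. One work list per depth gives this order with $O(\log d)$ overhead. All other nodes are already correct. The block is built by repairing every internal node, starting from empty lists.

*Repairs.* By Proposition 4.2, the surviving entries of the old list of $u$ are still visible. Let $i$ be the last of them in $L$, and $l$ the first of them in $R$. We track these by moving a bridge pointer to its neighbour whenever its site is deleted. Let $A$ be the list $V(L)$ read forwards from $i$, or from its start if $i$ does not exist. Let $Z$ be the list $V(R)$ read backwards from $l$, or from its end if $l$ does not exist. The sites visible in $P_u$ form initial parts of $A$ and $Z$, and these parts contain the new bridge.

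For $r=1,2,4,\dots$, let $Q_r$ consist of the first $r$ sites of $A$ and the first $r$ sites of $Z$, and compute $V(Q_r)$. Stop when each of $A$ and $Z$ is either exhausted or has its $r$th site hidden in $Q_r$.

A site hidden in $Q_r$ is hidden in $P_u$. So when we stop, $Q_r$ contains both initial parts, and hence the bridge. Proposition 4.3 then shows that $V(Q_r)$ consists of exactly these parts. The same proposition shows that we stop once $r$ exceeds both their lengths. Apart from $i$ and $l$, all sites in these parts are new to the list of $u$.

We add the sites just found to the list of $u$. We also add the sites gained by the children that precede $i$ or follow $l$. The children report their gains in sorted order, so each such site can be linked in constant time next to its neighbour from the child's list. Finally, we reset the bridge and the alarm. The repair costs $O(T(1+q))$, where $q$ is the number of entries gained by $u$ and its children.

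*Total cost.* By Proposition 4.2, a site leaves a list only when it is deleted. Hence there are $O(h\log d)$ gains in total. Deletions cause $O(h\log d)$ repairs. Every other repair is accompanied by a gain at the node or at one of its children. The bound follows. ∎

A feature with $x_j=1$ changes its counts, so we delete its site and later insert it into a new block. Blocks are merged according to a counter in base $B$, where $B\ge2$ is an integer parameter. Each block is kept in two copies, one with the labels exchanged.

**Algorithm 1:** UpdExact$(x,y)$

1. Update the counts, and delete the sites of the features with $x_j=1$.
2. Let $W$ be the set of features that are 1 in the previous point and 0 in $x$.
3. Let $t=(n-1)\bmod d$. Let $\ell$ be the number of trailing zeros of $t$ in base $B$, with $\ell=\infty$ if $t=0$.
4. Discard the blocks of level below $\ell$, or all blocks if $t=0$. Add their remaining sites to $W$.
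5. Advance the other blocks to time $n$, and build a block of level $\ell$ on $W$.
6. Let $J$ contain the features with $x_j=1$ and the winners of both copies of every block.
7. Return $\arg\min_{j\in J}F_j$.

**Proposition 4.5.** *UpdExact returns an optimal feature after every point. Its amortized time is*
$$O\big((B+(1+m)T)\,\lceil\log_B d\rceil\log d\big).$$
*For $B=2$, this is $O((1+m)\log^2d)$ for Gini index and $O((1+m)\log^3d\,\log^2(n+d))$ for entropy. For $B=\lceil d^\varepsilon\rceil$ with fixed $\varepsilon>0$, it is $O((d^\varepsilon+m)\log d)$ for Gini index.*

The proof requires the cost of a probe.

**Lemma 4.6.** *We can take $T=O(1)$ for Gini index and $T=O(\log d\,\log^2\nu)$ for entropy.*

*Proof.* Consider Gini index. Put $\rho_j=b_j/s_j$ and $v_j=\sqrt{n/s_j-1}$. Expanding the squares gives
$$S_j(n,z)=\psi(n,z)-2n\max(0,\gamma_j)^2,\qquad\text{where }\gamma_j=\frac{z/n-\rho_j}{v_j}.$$
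The first site of $Q$ is always visible. Any other site $j$ is visible exactly when some value $\gamma>0$ of $\gamma_j$ satisfies
$$\gamma(v_i-v_j)>\rho_j-\rho_i\ \text{ for all } i<j,\qquad \gamma(v_j-v_l)\le\rho_l-\rho_j\ \text{ for all } l>j .$$
The coefficients of $\gamma$ are nonnegative, and whether they vanish does not depend on $n$. So the answer depends on $n$ only if these conditions give both a positive lower bound and a positive upper bound on $\gamma$. In that case $Q=\{i,j,l\}$, with $s_i<s_j<s_l$ and $\rho_i<\rho_j<\rho_l$, and $j$ is visible exactly when
$$v_j<\lambda v_i+(1-\lambda)v_l,\qquad\text{where }\lambda=\frac{\rho_l-\rho_j}{\rho_l-\rho_i}.$$
Put
$$X=v_j^2-\lambda^2v_i^2-(1-\lambda)^2v_l^2,\qquad Y=4\lambda^2(1-\lambda)^2v_i^2v_l^2 .$$
The condition says that $X<0$ or $X^2<Y$. Here $X$ is linear in $n$, and $Y-X^2$ is a polynomial in $n$ of degree at most two. The latter vanishes at $n=0$, where every $v^2$ equals $-1$. The probe thus reduces to two linear inequalities in $n$ with rational coefficients, and takes constant time.

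Now consider entropy, and fix an integer time $t\in[n,\nu]$. For $i<j$, Proposition 4.1 and continuity give a value $\xi_{ij}\in[0,\infty]$ such that $j$ beats $i$ exactly when $z>\xi_{ij}$. Site $j$ is visible exactly when $\max_{i<j}\xi_{ij}<\min_{l>j}\xi_{jl}$, where $\max\emptyset=-\infty$ and $\min\emptyset=\infty$.

We use a standard fact about continued fractions [20, Section 5.1]. Given a rational number with $O(\log\nu)$ bits, the nearest fractions on either side with denominator at most $\nu$ can be found in $O(\log\nu)$ arithmetic operations. In particular, we can evaluate $g$ at such a number in $O(\log\nu)$ time.

The function $S_i(t,\cdot)-S_j(t,\cdot)$ is piecewise linear. Its breakpoints have the form $tq$, $b_i+(t-s_i)q$ or $b_j+(t-s_j)q$, where $q\in[0,1]$ has denominator at most $\nu$. So they are fractions in $[0,t]$ with denominator at most $\nu$.

If $j$ does not beat $i$ at $z=t$, we obtain $\xi_{ij}$ from the linear piece on $[t,\infty)$. Otherwise, $O(\log\nu)$ bisection steps on $[0,t]$ confine $\xi_{ij}$ to an interval shorter than $\nu^{-2}$. This interval contains at most one fraction with denominator at most $\nu$. We find it and solve for $\xi_{ij}$ on the at most two linear pieces.

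Visibility at time $t$ is therefore decided exactly in $O(\log^2\nu)$ time. By Proposition 4.2, a binary search over the at most $d$ remaining times of the epoch completes the probe. ∎

*Proof of Proposition 4.5.* By induction, after line 5 every seen feature with $x_j=0$ lies in exactly one block, with its current counts. Such a feature has $s_j<n$.

Let $j$ be an optimal seen feature. If $x_j=1$, then $j\in J$. Otherwise, (4) gives $S_j=F_j$ in at least one copy of its block. The winner $j'$ of that copy satisfies $F_{j'}\le S_{j'}\le S_j=F_j$. So the returned feature is optimal.

Let $\Lambda=\lceil\log_Bd\rceil$. The number of blocks of a finite level $\ell$ is the $\ell$th digit of $t$, so there are $O(B\Lambda)$ blocks at any time. Each one in the input creates at most one site. The level of a site increases whenever it moves to another block of finite level, and it never returns from level $\infty$. Hence the blocks of finite level have total initial size at most $M\Lambda$. At most $n/d$ nonempty blocks of level $\infty$ are built, each on at most $d$ sites.

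By Proposition 4.4, the total time is
$$O\big(T(M\Lambda+n)\log d+nB\Lambda\log d\big).$$
Lemma 4.6 and $\nu<n+d$ give the stated special cases. ∎

In this algorithm and its analysis, $d$ may be replaced by any upper bound on the number of seen features. Also, the argument for entropy uses only the concavity of $f$. It therefore applies to every concave impurity that can be evaluated in constant time.

## 5 Approximate splits when using few labels

We now allow $k\ge2$ labels and treat both criteria together. The first claim below is the monotonicity used in [18].

**Proposition 5.1.** *The score $F_j$ never decreases with time. Either $F_j=0$ or $1\le F_j\le n\log n$. If $\kappa$ distinct labels have occurred, then $F_j\ge\kappa-2$.*

*Proof.* By (1) and $\phi\ge0$, the function $\phi$ is nondecreasing in each coordinate. A new point increases one coordinate of either $p_j$ or $c-p_j$, which gives the first claim.

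If $v$ has $q\le1$ nonzero entries, then $\phi(v)=0$. If it has $q\ge2$, then lowering them all to 1 gives $\phi(v)\ge\min(q\log q,\,q-1)=q-1$. This proves both lower bounds. Finally, $F_j\le\phi(c)\le n\log n$. ∎

The algorithm works in *phases*, each with a lower bound $\tau$ on the optimal score. Initially $\tau=0$. The seen features are partitioned into *groups*, stored as doubly linked lists, such that all members of a group have the same vector $p_j$. A queue holds the groups that have not been rejected in the current phase.

**Algorithm 2:** UpdApprox$(x,y)$

1. Update the counts.
2. For each $j$ with $x_j=1$ that has not been isolated in this phase, *isolate* it: remove it from its group, if it has one, and append the new group $\{j\}$ to the queue.
3. Drop groups from the front of the queue as long as they are empty or have score above $(1+\alpha)\tau$.
4. If the queue is empty, start a new phase. Discard the empty groups. Among the groups with $s_j\le d$, merge those with equal vectors. Set $\tau$ to the smallest score, and queue all groups with a best one first.
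5. Return a member of the first group.

**Proposition 5.2.** *UpdApprox returns a $(1+\alpha)$-approximate feature after every point. For fixed $k$, its total time is*
$$O\big(n+M+(\alpha^{-1}\log\alpha^{-1})^{k+1}\big).$$
*For arbitrary $k$, its total time is $O(n+M+kd\,\alpha^{-1}\log n)$.*

*Proof.* By Proposition 5.1, $\tau$ remains a lower bound on the optimum throughout its phase. The returned feature has score at most $(1+\alpha)\tau$, which proves the guarantee.

When a phase ends, every seen feature has been dropped with a score above $(1+\alpha)\tau$, and its score has not decreased since. So the next value of $\tau$ exceeds $(1+\alpha)\tau$. Positive scores lie in $[1,n\log n]$, so there are $\Pi=O(\alpha^{-1}\log n)$ phases.

We claim that a phase starts with at most $\min(d,3M^{k/(k+1)})$ groups. Let $\sigma=\lfloor M^{1/(k+1)}\rfloor$. The claim is clear if $d\le\sigma$. Otherwise, the groups with $s_j<\sigma$ have distinct vectors in $\{0,\dots,\sigma-1\}^k$, so there are at most $\sigma^k$ of them. Since $\sum_js_j=M$, at most $M/\sigma\le2M^{k/(k+1)}$ features have $s_j\ge\sigma$. This proves the claim. In addition, line 2 creates at most $\min(M,d\Pi)$ groups over all phases.

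Each group costs $O(k)$ per phase. To find equal vectors, we refine a partition of the groups one coordinate at a time, using a scratch array of $d+1$ buckets and clearing only the buckets used. Merging two groups concatenates two lists. A group is scored from scratch at the start of a phase and when it reaches the front. While it stays at the front, its score is updated in constant time per point, because only one term changes in the sums $\sum_y v_y\log v_y$ or $\sum_y v_y^2$.

The total time is thus
$$O\big(N+k\min(M,d\Pi)+k\Pi\min(d,M^{k/(k+1)})\big),$$
which gives the bound for arbitrary $k$.

For fixed $k$, this is $O(N+N^{k/(k+1)}\alpha^{-1}\log N)$. If $\alpha^{-1}\log N\le N^{1/(k+1)}$, the second term is at most $N$. Otherwise it is at most $(\alpha^{-1}\log N)^{k+1}$, and the inequality $N^{1/(k+1)}<\alpha^{-1}\log N$ forces $\log N=O(\log\alpha^{-1})$. ∎

The additive term matters only on short streams, where we can use the exact algorithm instead.

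**Proposition 5.3.** *For two labels, a $(1+\alpha)$-approximate feature can be maintained in total time $O(n+M)+\alpha^{-O(1)}$, such that on every prefix the amortized time is also*
$$O\big((\alpha^{-1/2}+m)\log\min(d,\alpha^{-1})\big)\subseteq O(\alpha^{-1}+m\log d)$$
*for Gini index, and*
$$O\big((\alpha^{-1/2}+m)\log^4\alpha^{-1}\big)\subseteq O\big(\alpha^{-1}(1+m)\big)$$
*for entropy.*

*Proof.* While $N\le\alpha^{-4}$, store the points and run UpdExact with $B=\lceil\alpha^{-1/2}\rceil$ and with $d'=\min(d,\lceil\alpha^{-4}\rceil)$ in place of $d$. Then $\lceil\log_Bd'\rceil=O(1)$ and $\log(n+d')=O(\log\alpha^{-1})$, so Proposition 4.5 gives the stated bounds.

Once $N>\alpha^{-4}$, feed the stored points to UpdApprox and continue with it. By Proposition 5.2, this takes total time $O(N+\alpha^{-3}\log^3\alpha^{-1})=O(N)$. ∎

## 6 Approximate splits when using many labels

When $k$ is large, few features share a vector, and the additive terms of Proposition 5.2 can dominate. We remove them by skipping rare features. Let $w=\log(en)$ for entropy and $w=2$ for Gini index.

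**Proposition 6.1.** *Every feature satisfies $\phi(c)-F_j\le w s_j$.*

*Proof.* Let $s=s_j$. The difference is zero if $s\in\{0,n\}$, so assume $0<s<n$. For entropy, the difference is $n$ times the empirical mutual information of $x_j$ and $y$. This is at most $n$ times the entropy of $x_j$, which is
$$s\log\frac ns+(n-s)\log\frac n{n-s}\le s\log\frac{en}s .$$
For Gini index, the difference equals
$$\frac{s(n-s)}n\,\Big\|\frac{p_j}s-\frac{c-p_j}{n-s}\Big\|_2^2\le2s.\qquad∎$$

Let $\beta=\alpha/3$. The algorithm works in *rounds*, each with a threshold $\tau$ and a queue $J$. Initially $\tau=1/2$ and $J$ is undefined.

**Algorithm 3:** UpdMany$(x,y)$

1. Update the counts.
2. If $\phi(c)\le\tau$, return any feature.
3. If $J$ is undefined, set $J=\{j: ws_j>\beta\tau\}$.
4. Drop features from the front of $J$ as long as their score exceeds $\tau$.
5. If $J$ is nonempty, return its first feature.
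6. Start a new round: multiply $\tau$ by $1+\beta$, make $J$ undefined, and go to line 2.

**Proposition 6.2.** *For any number of labels, UpdMany returns a $(1+\alpha)$-approximate feature after every point. Its amortized time is $O(1+m\alpha^{-1}\log(w/\alpha))$, with a constant independent of $k$ and $d$.*

*Proof.* The returned feature always has score at most $\tau$. In the first round, this score is 0 by Proposition 5.1.

Consider the end of a round with threshold $\tau$. Every feature placed in $J$ has score above $\tau$. By Proposition 6.1, every other feature had score at least $\phi(c)-\beta\tau>(1-\beta)\tau$ when $J$ was formed. Scores never decrease, so the approximation ratio in the next round is at most $(1+\beta)/(1-\beta)\le1+\alpha$.

For the running time, keep the seen features in a sorted linked list of buckets, one for each value of $s_j$ that occurs. Incrementing $s_j$ takes constant time, and line 3 takes $O(1+|J|)$ time. We also maintain $\sum_yc_y\log c_y$ or $\sum_yc_y^2$, and hence $\phi(c)$, in constant time per point.

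We store $p_j$ as a list of (label, count) pairs, appending $(y,1)$ whenever $x_j=1$. When $j$ reaches the front of $J$, we load its list into a scratch array indexed by labels and merge pairs with equal labels. Each merge is charged to the pair it removes. Since $c-p_j$ differs from $c$ only on the support of $p_j$, we can then compute $F_j$ in time proportional to the size of that support. While $j$ stays at the front, the array and $F_j$ are updated in constant time per point. Clearing the array costs no more than filling it.

The support has size at most $s_j$. It also has size at most $\tau+3$. Indeed, the feature returned for the previous point had score at most $\tau$, so by Proposition 5.1 at most $\tau+2$ labels had occurred by then. As $\tau\ge1/2$, feature $j$ costs $O(\min(s_j,\tau))$ in each round in which it enters $J$.

Now let $s_j$ and $w$ denote their final values. Feature $j$ enters $J$ only when $\tau<ws_j/\beta$. The rounds with $\tau\le s_j$ contribute a geometric sum of $O(s_j/\beta)$. There are $O(\beta^{-1}\log(w/\beta))$ further rounds in which $j$ can enter $J$, and each contributes $O(s_j)$. Summing over $j$ gives $O(M\beta^{-1}\log(w/\beta))$.

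The remaining work is constant per point, per one in the input, and per round. The number of rounds is $O(\beta^{-1}\log n)$. Since $\log(\beta n)\le\beta n$, this is $O(n+\beta^{-1}\log\beta^{-1})$, which is within the bound because $M\ge1$. ∎

## 7 Concluding remarks

For two labels, the optimal split in a sparse stream can be maintained exactly with polylogarithmic overhead per input entry. For any fixed number of labels, a $(1+\alpha)$-approximate split can be maintained in time linear in the input, plus a term that depends only on $\alpha$. For arbitrarily many labels, the amortized time of the approximation is independent of both $k$ and $d$.

Our results are theoretical, and we have not evaluated the algorithms experimentally. The exact result for entropy relies on unit-cost comparison of scores, as does the baseline that tests every feature. We leave open whether exact splits can be maintained in $O(1+m)$ amortized time, and whether polylogarithmic overhead is possible for exact splits with three or more labels.

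## References

[1] N. Tatti. Approximating splits for decision trees quickly in sparse data streams. arXiv:2601.12525, 2026.

[2] P. Domingos and G. Hulten. Mining high-speed data streams. KDD, 2000.

[3] M. Bressan, G. Damay and M. Sozio. Fully-dynamic decision trees. arXiv:2212.00778, 2022.

[4] M. Bressan and M. Sozio. Fully-dynamic approximate decision trees with worst-case update time guarantees. arXiv:2302.03994, 2023.

[5] H. Ta and H. T. Vu. Nearly optimal bounds for computing decision tree splits in data streams. arXiv:2604.20394, 2026.

[6] M. Mampaey, S. Nijssen, A. Feelders, R. Konijn and A. Knobbe. Efficient algorithms for finding optimal binary features in numeric and nominal labeled data. Knowl. Inf. Syst., 2015.

[7] K. Iwata and S. Ozawa. Quantizer design for outputs of binary-input discrete memoryless channels using SMAWK algorithm. ISIT, 2014.

[8] M. H. Overmars and J. van Leeuwen. Maintenance of configurations in the plane. J. Comput. Syst. Sci., 1981.

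[9] P. K. Agarwal, R. Cohen, D. Halperin and W. Mulzer. Dynamic maintenance of the lower envelope of pseudo-lines. arXiv:1902.09565, 2019.

[10] B. Chazelle. On the convex layers of a planar set. IEEE Trans. Inf. Theory, 1985.

[11] J. Hershberger and S. Suri. Applications of a semi-dynamic convex hull algorithm. BIT, 1992.

[12] J. Basch, L. J. Guibas and J. Hershberger. Data structures for mobile data. J. Algorithms, 1999.

[13] J. L. Bentley and J. B. Saxe. Decomposable searching problems I: Static-to-dynamic transformation. J. Algorithms, 1980.

[14] T. M. Chan. Dynamic planar convex hull operations in near-logarithmic amortized time. J. ACM, 2001.

[15] H. Kaplan, R. E. Tarjan and K. Tsioutsiouliklis. Faster kinetic heaps and their use in broadcast scheduling. SODA, 2001.

[16] H. Kaplan, W. Mulzer, L. Roditty, P. Seiferth and M. Sharir. Dynamic planar Voronoi diagrams for general distance functions and their algorithmic applications. Discrete Comput. Geom., 2020.

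[17] C.-H. Liu. Nearly optimal planar $k$ nearest neighbors queries under general distance functions. SIAM J. Comput., 2022.

[18] R. Appel, T. Fuchs, P. Dollár and P. Perona. Quickly boosting decision trees: Pruning underachieving features early. ICML, 2013, with supplementary material.

[19] A. Badanidiyuru and J. Vondrák. Fast algorithms for maximizing submodular functions. SODA, 2014.

[20] M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
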